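\documentclass[11pt]{article}

\usepackage[a4paper, margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{tikz}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\setlist[enumerate]{label=\textup{(\alph*)},leftmargin=2.6em}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sn}{\mathbb{S}_n}
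\DeclareMathOperator{\nei}{ne}
\DeclareMathOperator{\diag}{diag}

\title{Affine covariations, row segments and\\ Gaussian graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent An entry of a covariance matrix can rarely be changed within a Gaussian graphical model unless other entries change with it. Schur multipliers and linear transformations of the variables provide such compensations, and both are affine in the entries. We determine all the invertible affine maps of the entries that preserve the model of a connected undirected graph. The graph divides the rows of the matrix into segments. The group is generated by multipliers, automorphisms of the graph, changes of unconstrained entries, and transfers, which add to a segment a multiple of the matching part of another row. Transfers into a proper part of a row come from no transformation of the variables. The segments also show that the model, regarded as an abstract algebraic variety, determines its graph. We compute the dimension of the group and characterize the graphs for which it moves a generic matrix in every direction of the model. All of these graphs are decomposable, whereas polynomial maps of degree five generate a transitive group for every graph. The results are illustrated on a model for examination marks.
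\end{abstract}

\section{Introduction}

A Gaussian graphical model prescribes a zero in the inverse of the covariance matrix $\Sigma$ for each missing edge of an undirected graph \citep{dempster1972,lauritzen1996}. These zeros tie the entries of $\Sigma$ together, so an analyst who wants to vary one entry and keep the graph must usually vary others too. \citet{gorgen2020} call such a compensation a covariation and express it as a Schur product $\Delta\circ\Sigma$. \citet{leonelli2026} characterizes the multipliers $\Delta$ that preserve a decomposable model, and finds the entries that need no compensation at all.

Rescaling entries and adding amounts to them are both affine operations, and both compute each new entry from the old one in the same position. The purpose of a covariation does not call for this restriction. One could also add a multiple of one covariance to another, or move entries to new positions. For the path on four vertices, for instance, adding $\tau\sigma_{14}$ to $\sigma_{12}$ and $\tau\sigma_{24}$ to $\sigma_{22}$ preserves the model. This leads us to ask which affine maps of the entries preserve a graphical model, how far they can move a matrix inside it, and whether they can turn the model of one graph into that of another.

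The first question is a linear preserver problem \citep{li2001}. The closest result is due to \citet{draisma2013}, who determine the congruences $\Sigma\mapsto g\Sigma g^\top$ that preserve an undirected model. These act transitively for the homogeneous graphs of \citet{letac2007}. Congruences come from transformations of the variables, and they include no multiplier other than a change of units and signs. General linear maps have been studied by computation, in order to decide whether a model is toric in suitable coordinates. \citet{maraj2023} obtain the Lie algebra of the group for the cycle on four vertices, \citet{kahle2024} treat further small graphs, and \citet{biaggi2026} give a randomized algorithm for any parametrized variety. These methods handle one graph at a time and see only the identity component of the group. For varieties defined by lattice polytopes, generators of the whole group are given by \citet{bruns1999}.

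We solve the problem for every connected undirected graph. The first step applies to any model that is invariant under changes of units. It reduces an affine map to operations on single rows and a rearrangement of the entries. The second step reads both from the graph. The rows of simplicial vertices and of certain cut vertices break into segments, each of which can receive a multiple of another row independently of the rest. A rearrangement has to permute the segments, and the pattern of their intersections is enough to reassemble the vertices. This gives generators of the group (Theorem~\ref{thm:main}), and it shows that two connected graphs with isomorphic varieties are isomorphic (Theorem~\ref{thm:iso}).

For sensitivity analysis the generators show exactly what affine rules can achieve. On a grid, or on a cycle with at least four vertices, they can only relabel the correlations and change their signs. Theorem~\ref{thm:orbit} characterizes the graphs at the other extreme, where they reach every nearby matrix of the model from a generic one. Polynomial rules remove the obstruction for all graphs (Proposition~\ref{prop:poly}). The proofs are collected in Appendix~\ref{app:proofs}.

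\section{Setting and definitions}\label{sec:setting}

\subsection{Graphical models and their varieties}

Let $\Sn$ be the space of complex symmetric matrices indexed by $[n]=\{1,\dots,n\}$. Its coordinates are indexed by \emph{positions}, the unordered pairs $ab$ with $a=b$ allowed. We write $\Sigma_{R,S}$ for a submatrix, $\Sigma_R$ for a principal one, $e_a$ for a unit vector and $J$ for the matrix of ones.

Throughout, $G=([n],E)$ is a connected undirected graph. Except in Theorem~\ref{thm:iso} we assume that it is not complete, since a complete graph imposes no constraint. The set $N[c]$ consists of $c$ and its neighbours, and $c$ is \emph{simplicial} if $N[c]$ is a clique. For $A\subseteq[n]$, the set $\nei(A)$ consists of the vertices outside $A$ with a neighbour in $A$.

Let $\cL(G)\subseteq\Sn$ be the space of matrices that vanish at the missing edges. The model $\cM(G)$ is the set of real positive definite matrices with inverse in $\cL(G)$, and $Y$ denotes a Gaussian vector with such a covariance matrix. The variances and the covariances on the edges are the \emph{parameters}. They form a global system of coordinates on $\cM(G)$ \citep{dempster1972,lauritzen1996}.

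The Zariski closure $\cV(G)$ of the model in $\Sn$ is irreducible. An invertible matrix $\Sigma$ lies in it exactly when $K=\Sigma^{-1}=(\kappa_{ab})$ lies in $\cL(G)$, and the tangent space at such a matrix is
\begin{equation}\label{eq:tangent}
\{X\in\Sn: KXK\in\cL(G)\}.
\end{equation}
If $S$ separates $A$ from $B$, the block $\Sigma_{A\cup S,B\cup S}$ has rank at most $|S|$ on $\cV(G)$, by the global Markov property.

\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=1.5pt,minimum size=15pt,font=\small}]
\node (a1) at (0,0) {1}; \node (a2) at (1.2,0) {2}; \node (a3) at (2.4,0) {3}; \node (a4) at (3.6,0) {4};
\draw (a1)--(a2)--(a3)--(a4);
\node[draw=none] at (1.8,-1.3) {(a)};
\node (b1) at (6,0) {1}; \node (b2) at (7.1,0.6) {2}; \node (b3) at (7.1,-0.6) {3};
\node (b4) at (8.2,0) {4}; \node (b5) at (9.4,0) {5};
\draw (b1)--(b2) (b1)--(b3) (b2)--(b3) (b2)--(b4) (b3)--(b4) (b4)--(b5);
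\node[draw=none] at (7.7,-1.3) {(b)};
\end{tikzpicture}
\caption{Two graphs used in the examples.}
\label{fig:graphs}
\end{figure}

\subsection{Affine covariations}

We fix a field $\F$, either $\R$ or $\CC$, and all maps have their coefficients in $\F$.

\begin{definition}\label{def:cov}
An \emph{affine covariation} of a variety $\cV\subseteq\Sn$ is an invertible affine map $\Phi$ of $\Sn$ with $\Phi(\cV)=\cV$. The group of affine covariations of $\cV(G)$ is denoted by $\Gamma(G)$.
\end{definition}

For $\F=\R$ this is the usual notion of model preservation. An element of $\Gamma(G)$ sends a matrix of $\cM(G)$ into $\cM(G)$ whenever the image is positive definite. Conversely, suppose that an invertible affine map has this property and that at least one image is positive definite. It then sends a non-empty open subset of $\cM(G)$ into the model. Such a subset is Zariski dense in $\cV(G)$, so the map belongs to $\Gamma(G)$.

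A \emph{multiplier} is a symmetric matrix $\Delta=(\delta_{ab})$ with non-zero entries, acting by $\Sigma\mapsto\Delta\circ\Sigma$. We place no condition on the signs of its diagonal. A \emph{rescaling} is a multiplier with $\delta_{ab}=\lambda_a\lambda_b$, and $\cT(G)$ is the group of complex multipliers that preserve $\cV(G)$. A \emph{monomial map} is a permutation of the positions followed by a multiplier. The permutation need not be induced by one of the vertices.

A position is \emph{free} for $\cV$ if adding any amount to its entry preserves $\cV$. A \emph{free change} is an invertible affine map that alters only free entries, and it is always a covariation. For $\cV(G)$ the position $kl$ is free exactly when $k$ and $l$ are simplicial and are equal or adjacent \citep[Corollary~10]{leonelli2026}. This also follows from \eqref{eq:tangent}, which requires each vertex of $N[k]$ to be equal or adjacent to each vertex of $N[l]$.

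\begin{example}\label{ex:path}
The model of the path in Figure~\ref{fig:graphs}(a) consists of the positive definite matrices for which the blocks
\[
\Sigma_{12,234}=\begin{pmatrix}\sigma_{12}&\sigma_{13}&\sigma_{14}\\ \sigma_{22}&\sigma_{23}&\sigma_{24}\end{pmatrix},\qquad
\Sigma_{123,34}=\begin{pmatrix}\sigma_{13}&\sigma_{14}\\ \sigma_{23}&\sigma_{24}\\ \sigma_{33}&\sigma_{34}\end{pmatrix}
\]
have rank one. Adding $\tau\sigma_{14}$ to $\sigma_{12}$ and $\tau\sigma_{24}$ to $\sigma_{22}$ is a column operation on the first block and leaves the second as it is. It is therefore an affine covariation for every $\tau$.
\end{example}

\section{Covariations of scale-invariant models}\label{sec:general}

Call a variety in $\Sn$ \emph{scale-invariant} if it is irreducible, is defined over $\R$, is preserved by all rescalings, and has no entry that vanishes identically. The variety $\cV(G)$ is of this kind. So is the variety of a directed acyclic or ancestral graph, provided that any identically zero entries are first removed from the list of coordinates.

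For $a,c\in[n]$ and $\gamma\in\F^n$, the \emph{row field} from $a$ to $c$ with weights $\gamma$ is the linear vector field
\begin{equation}\label{eq:field}
X(\Sigma)=e_cy^\top+ye_c^\top,\qquad y_b=\gamma_b\,\sigma_{ab}.
\end{equation}
It moves only the entries of row and column $c$. Its \emph{flow} consists of the maps $\exp(\tau X)$ with $\tau\in\F$. For $a=c$ these are multipliers. For $a\neq c$ and unit weights they replace $Y_c$ by $Y_c+\tau Y_a$.

\begin{proposition}\label{prop:general}
Let $\cV$ and $\cV'$ be scale-invariant. An invertible affine map of $\cV$ onto $\cV'$ is a monomial map of $\cV$ onto $\cV'$, followed by a product of free changes, multipliers and elements of flows of row fields, each of which preserves $\cV'$.
\end{proposition}

The proof adapts the method of \citet{draisma2013}, which rests on weight spaces and the conjugacy of maximal tori, from the space of variables to the space of entries. In their setting the final permutation acts on vertices and is visibly an automorphism of the graph. Here it acts on positions, and identifying it is the main part of the work.

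\section{Graphical models}\label{sec:graphs}

\subsection{Multipliers and branches}

We first need the multipliers of a graph that may not be decomposable. A component $A$ of $G-S$ is \emph{full} if $\nei(A)=S$, and $S$ is a \emph{minimal separator} if it has at least two full components.

Let $Q$ be a maximal clique. The \emph{branches} at $Q$ are the vertex sets of the components that remain when the edges inside $Q$ are deleted and all vertices are kept. Each branch meets $Q$, and the branches with one vertex are the simplicial vertices of $Q$. A branch $B$ is \emph{proper} if $1<|B|<n$. Given two distinct branches at $Q$, a \emph{branch multiplier} multiplies all the covariances between them by one factor and changes nothing else.

\begin{proposition}\label{prop:mult}
\leavevmode
\begin{enumerate}
\item A multiplier $\Delta$ lies in $\cT(G)$ if and only if $\Delta_{A\cup S,[n]\setminus A}$ has rank one for every minimal separator $S$ and every full component $A$ of $G-S$.
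\item Branch multipliers lie in $\cT(G)$. An element of $\cT(G)$ with positive entries is in a unique way the product of a positive rescaling and of positive branch multipliers, one for each pair of branches at a maximal clique.
\end{enumerate}
\end{proposition}

Part (a) is the form that the junction tree criterion of \citet[Theorem~11]{leonelli2026} takes for a general graph.

\subsection{Segments and transfers}

A vertex $c$ is a \emph{hinge} if $G-c$ has exactly two components and the neighbours of $c$ in each of them form a clique. A hinge lies in exactly two maximal cliques. At either of them, the branch that contains $c$ consists of $c$ and the component of $G-c$ that the clique does not meet.

\begin{definition}\label{def:segment}
Write $(c,B)$ for the set of positions $cb$ with $b\in B$. The \emph{segments} of row $c$ are defined as follows.
\begin{enumerate}
\item If $c$ is simplicial, they are the sets $(c,B)$ with $B$ a proper branch at $N[c]$.
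\item If $c$ is a hinge, they are the two sets $(c,A\cup\{c\})$ with $A$ a component of $G-c$.
\item Otherwise the only segment is $(c,[n])$.
\end{enumerate}
The segments in (a) and (b) are \emph{partial}, and those in (c) are \emph{whole}.
\end{definition}

In every partial segment $(c,B)$ the set $B$ is thus a proper branch at a maximal clique $Q$ that contains $c$. We call $Q$ the clique of the segment.

\begin{definition}\label{def:transfer}
A vertex $a\neq c$ is a \emph{source} for a partial segment $(c,B)$ with clique $Q$ if $a\notin B\setminus Q$. The \emph{transfer} of size $\tau$ from $a$ into the segment is the map
\[
\sigma_{cb}\longmapsto\sigma_{cb}+\tau\sigma_{ab}\qquad(b\in B),
\]
with all other positions unchanged. A vertex $a\neq c$ is a source for a whole segment $(c,[n])$ if $N[c]\subseteq N[a]$, and the transfer then replaces $Y_c$ by $Y_c+\tau Y_a$.
\end{definition}

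\begin{theorem}\label{thm:main}
Over $\R$ and over $\CC$, the group $\Gamma(G)$ is generated by the transfers, the free changes, the multipliers of Proposition~\ref{prop:mult}(a), and the relabellings of the variables by automorphisms of $G$.
\end{theorem}

The transfers into whole segments are among the congruences of \citet{draisma2013}. A non-zero transfer into a partial segment is not a congruence, because it raises the rank of a generic matrix of rank one. Its source need not even be adjacent to $c$. Transfers at hinges cannot be composed from model-preserving congruences, multipliers and free changes either, since these can only rescale and permute the variances of hinges.

\begin{example}\label{ex:segments}
In the path of Figure~\ref{fig:graphs}(a) both interior vertices are hinges. The map of Example~\ref{ex:path} is the transfer from $4$ into $(2,\{1,2\})$. In Figure~\ref{fig:graphs}(b) the vertices $1$ and $5$ are simplicial and $4$ is a hinge. Its segments and their sources are
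\[
\begin{array}{l|cccccc}
\text{segment}&(1,2345)&(2,12345)&(3,12345)&(4,1234)&(4,45)&(5,1234)\\ \hline
\text{sources}&2,3&3&2&5&1,2,3&4
\end{array}
\]
\end{example}

Without partial segments the generators combine into a single formula.

\begin{corollary}\label{cor:form}
If $G$ has neither simplicial vertices nor hinges, every affine covariation has the form $\Sigma\mapsto\Delta\circ(g\Sigma g^\top)$, where the multiplier and the congruence each preserve $\cV(G)$. All affine covariations have the form $\Sigma\mapsto\pm g\Sigma g^\top$ if and only if every maximal clique has a single branch.
\end{corollary}

A graph without triangles and bridges satisfies the last condition and has no transfers. Up to a global sign, its only affine covariations are therefore rescalings combined with automorphisms. In general the size of the group is found by counting.

\begin{corollary}\label{cor:dim}
Let $b_Q$ be the number of branches at a maximal clique $Q$, let $h$ be the number of pairs formed by a segment and one of its sources, and let $f$ be the number of free positions. Then
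\[
\dim\Gamma(G)=n+\sum_Q\binom{b_Q}{2}+h+f\binom{n+1}{2}.
\]
The subgroup of linear maps has dimension $\dim\Gamma(G)-f$.
\end{corollary}

For the diamond, the paw, the cycle, the claw and the path on four vertices, the linear maps thus have dimensions $30$, $52$, $4$, $37$ and $33$. These are the values computed by \citet[Section~6]{kahle2024}.

\subsection{Recovering the graph}

Two segments with the same branch can be exchanged, up to sign, by three transfers. An affine covariation can therefore put a covariance in the place of a variance, and it can send the two halves of a row to different rows. One might expect such rearrangements to relate the models of different graphs. They never do, and neither does any polynomial isomorphism.

\begin{theorem}\label{thm:iso}
Let $G$ and $H$ be connected undirected graphs. The affine varieties $\cV(G)$ and $\cV(H)$ are isomorphic if and only if $G$ and $H$ are isomorphic.
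\end{theorem}

Equivalently, let $K$ be a symmetric matrix with indeterminates on the diagonal and on the edges of a connected graph, and zeros elsewhere. The $\CC$-algebra generated by the entries of $K^{-1}$ then determines the graph, even when its generators and its grading are forgotten.

\subsection{The reach of covariations}

Let now $\F=\R$. We call $\Gamma(G)$ \emph{locally transitive} if some orbit contains a non-empty open subset of $\cM(G)$. In that case every small change of the parameters of a generic matrix of the model is produced by an affine covariation.

Two distinct vertices $u$ and $v$ are \emph{twins} if $N[u]=N[v]$. An edge $uv$ is \emph{incomparable} if neither of $N[u]$ and $N[v]$ contains the other. Congruences alone have an open orbit exactly when there is no such edge \citep[Theorem~1.4]{draisma2013}. Multipliers alone have one for block graphs, whose models are toric \citep{misra2021}.

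\begin{theorem}\label{thm:orbit}
The group $\Gamma(G)$ is locally transitive if and only if the following conditions hold for every incomparable edge and for each of its endpoints $u$.
\begin{enumerate}
\item At a maximal clique $Q$ that contains the edge, the branch of $u$ meets $Q$ only in $u$ and its twins.
\item If $u$ has a twin, then $u$ lies on no other incomparable edge.
\end{enumerate}
\end{theorem}

An edge of a chordless cycle of length at least four is incomparable, and the rest of the cycle keeps its endpoints in one branch. Condition (a) therefore forces $G$ to be decomposable.

\begin{example}\label{ex:orbit}
In Figure~\ref{fig:graphs}(b) the incomparable edges are $24$ and $34$. The branches at $\{2,3,4\}$ are $\{1,2,3\}$ and $\{4,5\}$, and $2$ and $3$ are twins, so both conditions hold. Congruences alone do not suffice, as there are incomparable edges. Multipliers alone do not suffice either, since they form a group of dimension $8$ and the model has $11$ parameters.
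\end{example}

The restriction comes from asking for affine rules. For an edge $kl$, taken in this order, put
\[
\Psi^{kl}_\tau(\Sigma)=(I+\tau ve_k^\top)\,\Sigma\,(I+\tau ve_k^\top)^\top,\qquad v=\sigma_{kk}\Sigma e_l-\sigma_{kl}\Sigma e_k .
\]
This map has degree five in the entries. Like a step of iterative proportional scaling \citep{speed1986}, it alters the distribution of $(Y_k,Y_l)$ and keeps the conditional distribution of the other variables. The alteration is chosen so that no denominator appears.

\begin{proposition}\label{prop:poly}
For every $\tau\in\R$ the map $\Psi^{kl}_\tau$ sends $\cM(G)$ onto itself, has inverse $\Psi^{kl}_{-\tau}$, and adds $\tau\sigma_{kk}(\sigma_{kk}\sigma_{ll}-\sigma_{kl}^2)$ to $\sigma_{kl}$. These maps and the real rescalings generate a group that acts transitively on $\cM(G)$.
\end{proposition}

\section{Covariations of the examination marks model}\label{sec:application}

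The data of \citet{mardia1979} record marks in mechanics, vectors, algebra, analysis and statistics, which we number from $1$ to $5$. The graph of \citet{whittaker1990} has the maximal cliques $\{1,2,3\}$ and $\{3,4,5\}$. Its model says that $\Sigma_{123,345}$ has rank one, and the six positions outside this block are free. In the fit reported by \citet{leonelli2026},
\[
\hat\Sigma_{123,345}=\begin{pmatrix}100.4&99.7&108.4\\ 84.2&83.6&90.9\\ 111.6&110.8&120.5\end{pmatrix}.
\]
Algebra is a hinge and the other vertices are simplicial. The six segments are the rows and columns of the block, and the twelve families of transfers are its elementary row and column operations. Corollary~\ref{cor:dim} gives $\dim\Gamma(G)=5+6+12+90=113$.

The standard error of $\hat\sigma_{13}$ is $22.3$. A transfer of size $22.3/111.6$ from algebra raises $\sigma_{13}$ by this amount and turns the first row into $(122.7,121.8,132.5)$. A multiplier produces the same row from $\hat\Sigma$, but it is a different rule. The transfer adds about $0.2$ to the regression coefficient of mechanics on algebra whatever matrix it is applied to, so it can also move a zero covariance. Similarly, a transfer of size $16.8/100.4$ from mechanics into the last row raises $\sigma_{33}$ by its standard error and gives the row $(128.4,127.5,138.6)$. Both new matrices are positive definite.

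Suppose now that an edge between vectors and analysis is added. This edge is incomparable and the clique $\{2,3,4\}$ has a single branch, so the group is no longer locally transitive. Every generator in Theorem~\ref{thm:main} fixes the squared partial correlation of vectors and analysis given algebra. No affine covariation can therefore examine the sensitivity to the strength of the added edge, while the map $\Psi^{24}_\tau$ can.

\section{Discussion}\label{sec:discussion}

The affine covariations of an undirected model are governed by the branches at its maximal cliques. If no clique has more than one branch, nothing is gained over transformations of the variables. Otherwise there are further multipliers, and at simplicial vertices and hinges there are further row operations. These operations blur the identity of individual variables, yet the variety still determines the graph. For most graphs they fall short of a full sensitivity analysis, which then needs a non-linear rule such as that of Proposition~\ref{prop:poly}.

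Three questions are left open. First, Proposition~\ref{prop:general} covers directed and ancestral graphs, but we have made the generators explicit only for connected undirected ones. Theorem~\ref{thm:iso} does not carry over. On five variables, the conditions $\sigma_{12}=\sigma_{13}=\sigma_{14}=0$ and $\sigma_{12}=\sigma_{13}=\sigma_{23}=0$ define isomorphic varieties, and they come from connected directed acyclic graphs with non-isomorphic skeletons. Second, we have not treated singular affine maps. Third, an affine covariation may destroy positive definiteness, and we have not characterized those that keep it on the whole model.

\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}

We use three known facts. The Lie algebra of the group of linear maps that preserve a variety consists of the linear fields that are tangent to it, and tangency on a Zariski dense subset suffices \citep[Theorem~2.2]{biaggi2026}. The maximal $\F$-split tori of a connected linear algebraic group over $\F$ are conjugate under its $\F$-points \citep[Theorem~15.14]{borel1991}. For $\F=\R$, these points are generated by their Euclidean identity component and the real points of a maximal split torus \citep[Th\'eor\`eme~14.4]{borel1965}.

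Let $\Phi(\Sigma)=L\Sigma+D$ map $\cV$ onto $\cV'$. Both varieties are closed cones, so $L\Sigma=\lim_{\varepsilon\to0}\varepsilon\,\Phi(\Sigma/\varepsilon)$ lies in $\cV'$ for $\Sigma\in\cV$. They are irreducible of the same dimension, hence $L\cV=\cV'$ and $\cV'+D=\cV'$. The matrices $D$ with this property form a linear space that is stable under rescalings. Since rescalings act on the positions through the distinct characters $\lambda_a\lambda_b$, this space is spanned by coordinate directions. The translation by $D$ is thus a free change.

Let $\mathbf G$ be the identity component of the algebraic group of linear maps that preserve $\cV$, and let $T$ be the identity component of its subgroup of multipliers. Define $\mathbf G'$ and $T'$ likewise. The torus $T$ contains the rescalings, so its weight spaces in $\Sn$ are the coordinate lines. A linear map that commutes with $T$ is then a multiplier, and $T$ is a maximal torus. Being diagonal, it is split over $\F$. The same holds for $T'$. Hence some $L_1\in\mathbf G'(\F)$ satisfies $LTL^{-1}=L_1T'L_1^{-1}$. The map $L_1^{-1}L$ takes the weight spaces of $T$ to those of $T'$, so it is monomial.

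It remains to factor $L_1$. Up to a multiplier in $T'(\F)$ it lies in the Euclidean identity component, which is generated by the flows of any basis of the Lie algebra. We take a basis of weight vectors for the rescalings. Write $\sigma_p\partial_q$ for the field that moves position $q$ at the rate $\sigma_p$. The fields with $p=q$ have trivial weight, and their combinations generate multipliers. The fields $\sigma_{ab}\partial_{cb}$ with $a\neq c$ fixed share one weight, and their combinations are the row fields from $a$ to $c$. If $p$ and $q$ have no common index, no other pair gives the same weight. Such a field is tangent to $\cV'$ only if $\partial_q$ is, because $\cV'$ is irreducible and $\sigma_p$ is not identically zero on it. Then $q$ is free and the flow consists of free changes.\qed

\subsection{Proof of Proposition~\ref{prop:mult} and properties of branches}

Suppose that two disjoint connected sets of vertices have no edge between them. A set that separates them, avoids both and is minimal under inclusion is then a minimal separator. It contains all their common neighbours, and the two sets lie in distinct full components. We use this observation several times.

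\begin{proof}[Proof of Proposition~\ref{prop:mult}(a)]
Assume the rank conditions, and let $i\neq j$ be non-adjacent. Choose a minimal separator $S$ with $i$ in a full component $A$ and $j$ in another. For $\Sigma\in\cV(G)$ the block $(\Delta\circ\Sigma)_{A\cup S,[n]\setminus A}$ has rank at most $|S|$, because $\Delta$ only rescales its rows and columns. After deleting row $j$ and column $i$, the matrix $\Delta\circ\Sigma$ therefore has rank at most
\[
|S|+(n-1-|A|-|S|)+(|A|-1)=n-2 .
\]
So $\Delta\circ\Sigma\in\cV(G)$ whenever it is invertible. This is the case for $\Sigma=I$, hence on a dense subset of $\cV(G)$, and $\Delta\in\cT(G)$.

Conversely, let $\Delta\in\cT(G)$. After a complex rescaling its diagonal entries equal one. Given a forest in $G$ with weights on its edges, let $\Sigma$ have unit diagonal and let $\sigma_{uv}$ be the product of the weights on the path from $u$ to $v$, or zero if there is no path. This matrix lies in $\cM(G)$ for weights in $(-1,1)$, hence in $\cV(G)$ for all weights.

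Let $A$ be a full component for $S$, let $i\in A$, and let $j$ lie in another component $D$ of $G-S$. Take $s\in\nei(D)$ and $t\in S\setminus\{s\}$. Our forest consists of spanning trees of $A$ and $D$ with unit weights, an edge from $s$ to $D$ with unit weight, an edge from $s$ to $A$ with weight $x$, and an edge from $t$ to $A$ with weight $z$. If $S=\{s\}$, omit $t$ and put $z=0$. The minor of $\Delta\circ\Sigma$ with rows $\{i\}\cup S$ and columns $\{j\}\cup S$ vanishes. Taking the Schur complement at $s$ gives
\[
x\,(\delta_{ij}-\delta_{is}\delta_{sj})(1-\delta_{st}^2x^2z^2)-xz^2(\delta_{it}-\delta_{is}\delta_{st}x^2)(\delta_{tj}-\delta_{ts}\delta_{sj})=0 .
\]
The coefficients of $x$ and $xz^2$ show that $\delta_{uj}=\delta_{us}\delta_{sj}$ for every $u\in A\cup S$. Column $j$ of $\Delta_{A\cup S,[n]\setminus A}$ is thus proportional to column $s$. When $D$ is a second full component, $s$ can be any vertex of $S$, so the columns indexed by $S$ are proportional to one another. The block has rank one.
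\end{proof}

Applied to two full components $A$ and $A'$, part (a) shows that the rows of $\Delta$ indexed by $S$ are proportional on $[n]\setminus A$ and on $[n]\setminus A'$. These sets overlap and cover $[n]$, and the entries are non-zero. Hence
\begin{equation}\label{eq:rows}
\Delta_{S,[n]}\ \text{has rank one for every minimal separator}\ S\ \text{and every}\ \Delta\in\cT(G).
\end{equation}

\begin{lemma}\label{lem:rows}
Let $B$ be a branch at a maximal clique $Q$ and let $\Delta\in\cT(G)$. Then $\Delta_{B\cap Q,[n]}$ has rank one. If $B$ is proper, so has $\Delta_{Q,B}$.
\end{lemma}
\begin{proof}
We may assume $|B|>1$. Then $B$ is a union of sets $D\cup\nei(D)$, with $D$ a component of $G-Q$, and these sets can be ordered so that each meets an earlier one inside $Q$. If $B$ is proper, then $\nei(D)\neq Q$. So $\nei(D)$ is a minimal separator, for which both $D$ and the component of $Q\setminus\nei(D)$ are full. Each block $\Delta_{Q,D\cup\nei(D)}$ therefore has rank one, and the overlaps give the second claim.

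For the first claim it suffices to compare the rows of two vertices $u,v\in\nei(D)$. Take a shortest path $u,x_1,\dots,x_k,v$ with $k\geq1$ and interior in $D$. If $k=1$, some $w\in Q$ is not adjacent to $x_1$. Then $u$ and $v$ are common neighbours of $w$ and $x_1$, and \eqref{eq:rows} applies. Let $k\geq2$. A minimal separator of $\{u\}$ from $\{x_2,\dots,x_k\}$ contains $v$ and $x_1$, so these two rows are proportional. A minimal separator of $\{v\}$ from $\{x_1,\dots,x_{k-1}\}$ contains $u$ and has full components $A\ni v$ and $A'\ni x_1$. Row $u$ is proportional to row $v$ outside $A$, and to row $x_1$, hence again to row $v$, outside $A'$. The rows $u$ and $v$ are therefore proportional.
\end{proof}

Proper branches $B$ at $Q$ and $B'$ at $Q'$ \emph{face each other} if $Q'\subseteq B$ and $Q\subseteq B'$.

\begin{lemma}\label{lem:branches}
If $Q\neq Q'$ are maximal cliques, then $Q'$ lies in a single branch at $Q$. For proper branches $B$ and $B'$ at any two maximal cliques $Q$ and $Q'$, exactly one of the following holds.
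\begin{enumerate}
\item $B=B'$ and $Q=Q'$.
\item They face each other. Then $B\cup B'=[n]$ and $B\cap B'\neq\emptyset$.
\item One is strictly contained in the other. If $B\subsetneq B'$, then $Q\subseteq B'$ and $Q'\cap B=\emptyset$.
\item They are disjoint. If moreover $Q\neq Q'$, then $B'$ is strictly contained in a branch at $Q$ other than $B$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $Q=Q'$ we have (a) or (d). Let $Q\neq Q'$. A vertex of $Q'\setminus Q$ is joined to the rest of $Q'$ by edges that are not inside $Q$, so $Q'$ lies in one branch $B_0$ at $Q$. Likewise $Q$ lies in one branch $B_0'$ at $Q'$. A branch at $Q$ other than $B_0$ is connected, avoids $Q'$ and meets $Q$, so it lies in $B_0'$. The inclusion is strict because this branch does not contain $Q$. The same holds with the cliques exchanged. We obtain (b), (c) or (d) according to whether two, one or none of the equalities $B=B_0$ and $B'=B_0'$ hold.
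\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mult}(b)]
Let $\Sigma\in\cM(G)$. For a branch $B$ at $Q$, the set $B\cap Q$ separates $B\setminus Q$ from $[n]\setminus B$. Hence $Y_B=R_BY_{B\cap Q}+\varepsilon_B$, where the residuals of the branches are independent of one another and of $Y_Q$. Multiply $\Sigma_{B\cap Q,B'\cap Q}$ by a factor $\delta$ close to one, and keep the conditional distribution given $Y_Q$. This changes $\Sigma^{-1}$ only inside $Q\times Q$, and it changes $\Sigma$ exactly by the branch multiplier. The result lies in $\cV(G)$ for $\delta$ close to one, hence for every $\delta$.

By Lemma~\ref{lem:branches} an edge between two branches at $Q$ lies in no other maximal clique. Distinct pairs of branches thus correspond to disjoint non-empty sets of edges. As branch multipliers fix the diagonal, this proves uniqueness.

Let now $\Delta\in\cT(G)$ be positive, and rescale it to have unit diagonal. By Lemma~\ref{lem:rows} its rows indexed by $B\cap Q$ are then equal. So $\Delta$ equals one on the edges inside $B\cap Q$ and is constant on the edges between two given branches. After division by branch multipliers it fixes every parameter. It then fixes every matrix of $\cM(G)$ close to $I$. Some of these have no zero entry, so $\Delta=J$.
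\end{proof}

\subsection{Row fields}

\begin{lemma}\label{lem:fields}
For $a\neq c$, the row fields from $a$ to $c$ that are tangent to $\cV(G)$ are spanned by the fields whose flows are the transfers from $a$ into segments of row $c$, together with fields that move a single free entry. Moreover, multiplying the entries of one partial segment by a common positive factor is an element of $\cT(G)$.
\end{lemma}
\begin{proof}
We allow $a=c$ in the computation. Choose positive numbers $w_{uv}$ for the edges and $\mu>0$. Let $K$ be the Laplacian matrix of these weights, with $\mu$ added in position $aa$. It is positive definite and $K\mathbf 1=\mu e_a$. Every positive definite $K'\in\cL(G)$ with negative entries on the edges is a rescaling of such a matrix. Indeed, $s=K'^{-1}e_a$ is positive because $G$ is connected, and $\diag(s)K'\diag(s)$ has row sums $s_ae_a$. These $K'$ form an open set, and the field \eqref{eq:field} is a weight vector for the rescalings. It is therefore enough to test tangency at the matrices $\Sigma=K^{-1}$.

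At such a matrix $y=\gamma/\mu$. Put $z=K\gamma$, so that
\[
z_j=\sum_{u\in\nei(j)}w_{ju}(\gamma_j-\gamma_u)+\begin{cases}\mu\gamma_a&\text{if}\ j=a,\\ 0&\text{otherwise.}\end{cases}
\]
By \eqref{eq:tangent} the field is tangent exactly when $\kappa_{ic}z_j+\kappa_{jc}z_i=0$ for all distinct non-adjacent $i$ and $j$. This amounts to $z_j=0$ for $j\notin N[c]$, as the choice $i=c$ shows, and to $w_{ic}z_j+w_{jc}z_i=0$ for non-adjacent neighbours $i$, $j$ of $c$. Let $U=\{u:N[c]\subseteq N[u]\}$. The vertices outside $U$ are precisely those whose $z_j$ occurs in these equations. Comparing coefficients of $w$ and $\mu$, we find that tangency is equivalent to three conditions.
\begin{enumerate}[label=\textup{(R\arabic*)}]
\item For $j\notin U$, the weights $\gamma$ are constant on $N[j]\setminus\{c\}$.
\item If $a\notin U$, then $\gamma_a=0$.
\item For non-adjacent neighbours $i$, $j$ of $c$, we have $\gamma_i+\gamma_j=2\gamma_c$.
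\end{enumerate}

\emph{Case 1: $c$ is simplicial.} Here $U$ is the maximal clique $Q=N[c]$ and (R3) is void. Condition (R1) says that $\gamma$ is constant on each branch at $Q$. With (R2), the solutions are spanned by the indicators of the branches $B$ such that $a\notin B\setminus Q$. A branch with one vertex gives a field that moves a free entry, and a proper branch gives a field that moves its segment.

\emph{Case 2: $c$ is not simplicial.} Some neighbour $j$ of $c$ lies outside $U$, and $U\subseteq N[j]$. Thus (R1) makes $\gamma$ constant on $U\setminus\{c\}$ as well as along every other edge of $G-c$. It therefore says that $\gamma$ is constant on each component of $G-c$. If all these constants agree, (R3) makes $\gamma$ constant on $[n]$, and (R2) allows a non-zero constant exactly when $a\in U$. For $a\neq c$ this is the transfer into a whole segment, because a hinge has $U=\{c\}$.

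Suppose that the constants do not all agree. Every component contains a neighbour of $c$, so any two constants add up to $2\gamma_c$. There are then exactly two components, and neither constant equals $\gamma_c$. By (R3) the neighbours of $c$ in one component are pairwise adjacent, so $c$ is a hinge. For a hinge, the solutions of (R1) and (R3) are spanned by two vectors, each equal to $1$ on one component, to $1/2$ at $c$ and to $0$ on the other component. If $a\neq c$, condition (R2) keeps the one that vanishes at $a$.

In both cases the field attached to a partial segment $(c,B)$ moves $\sigma_{cb}$ at the rate $\sigma_{ab}$ for $b\in B$. For $a\neq c$ it moves none of the entries $\sigma_{ab}$ with $b\in B$, since $a$ and $c$ are not both in $B$. Its flow thus consists of the transfers. For $a=c$ its flow multiplies the segment by $e^\tau$.
\end{proof}

\subsection{Monomial maps}

\begin{lemma}\label{lem:monomial}
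Let $G$ and $H$ be connected graphs on $[n]$, neither of them complete, and let $\Phi$ be a monomial map of $\cV(G)$ onto $\cV(H)$. After composition with transfers and a free change for $H$, it becomes a relabelling by an isomorphism from $G$ to $H$, followed by a multiplier in $\cT(H)$.
\end{lemma}
\begin{proof}
Let $\pi$ be the permutation of positions that underlies $\Phi$. It takes free positions to free positions, and it carries $\cT(G)$ onto $\cT(H)$ by conjugation. Steps 1 and 2 show that $\pi$ takes segments to segments. Steps 3 and 4 recover the rows from the segments, up to exchanges that are undone in Step 5.

We begin with an observation. A free position lies in no segment. Any other position $ab$ with $a\neq b$ lies in one segment of row $a$ and one of row $b$. A position $aa$ that is not free lies in both segments of a hinge, or in a whole segment, which we count twice. Let $\chi_p$ be the resulting incidence vector of a non-free position $p$, indexed by the segments. Its entries add up to two. It determines $p$, because the indices of $p$ are the rows of its segments. Two segments thus share at most one position. As each has at least two positions, no segment contains another.

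Call a set $P$ of at least two positions \emph{aligned} if each $p\in P$ has a partner $p'\neq p$ such that, for every $\Delta\in\cT(G)$, the ratio $\delta_{p'}/\delta_p$ does not depend on $p\in P$. This notion is preserved by $\pi$.

\emph{Step 1. An aligned set lies in a segment.} For distinct $p,q\in P$ we have $\delta_{p'}\delta_q=\delta_p\delta_{q'}$ on $\cT(G)$. Rescalings distinguish $p$ from $q$, so $p'\neq q'$, and no position occurs on both sides. None of the four is free, since a free entry can be multiplied alone. Now apply the multipliers of Lemma~\ref{lem:fields} for the partial segments, and the rescalings of single variables for the whole ones. They show that $\chi_{p'}-\chi_p$ does not depend on $p\in P$. This vector is non-zero with sum zero. A segment at which it is negative contains all of $P$.

\emph{Step 2. The map $\pi$ induces a bijection of segments.} A partial segment $(c,B)$ with clique $Q$ is aligned. Indeed, take $x\in Q\setminus\{c\}$, let $xb$ be the partner of $cb$, and apply Lemma~\ref{lem:rows}. By Step 1 its image lies in a segment.

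Any two positions $cb$ and $cb'$ of a whole segment are aligned too. If $c$ lies in a minimal separator together with another vertex $x$, the partners are $xb$ and $xb'$ by \eqref{eq:rows}. Otherwise $\{c\}$ separates any two non-adjacent neighbours of $c$. Since $c$ is neither simplicial nor a hinge, $G-c$ then has at least three components. Take $x$ in one that contains neither $b$ nor $b'$, and apply Proposition~\ref{prop:mult}(a) with $S=\{c\}$.

The path on three vertices has no whole segment, so a whole segment has $n\geq4$ positions. The supports of the incidence vectors of their images are distinct, have at most two elements, and meet pairwise by Step 1. Four or more such sets have a common element, so the image again lies in a segment. The same argument applies to $\pi^{-1}$, and no segment contains another, so $\pi$ maps segments onto segments. It maps whole segments to whole ones, because these are the segments with a position that lies in no other.

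\emph{Step 3. The relative position of branches is preserved.} For a partial segment $r=(c,B)$ with clique $Q$, let $\cN(r)$ be the set of other segments that meet it. We claim that
\begin{equation}\label{eq:meet}
\cN(r)=\{\text{segments}\ (b,B'):\ b\in B,\ Q\subseteq B'\},
\end{equation}
with exactly one member for each $b\in B$. A segment on the right contains $cb$, and it differs from $r$ because $Q\not\subseteq B$. Conversely, for $b\in B$ the position $cb$ lies in exactly one segment $r'=(b,B')$ other than $r$, and $c\in B'$. If $r'$ is whole, then $Q\subseteq B'$. Let it be partial, with clique $Q'$. If $Q'\neq Q$, then $Q$ lies in one branch at $Q'$, which contains $c$ and so equals $B'$. If $Q'=Q$, then $b$ lies in $B\cap Q$ and cannot be simplicial, so it is a hinge. This gives $B'=B$ and $B\cap Q=\{b\}$, hence $c=b$ and $r'=r$, a contradiction. The claim follows.

Let $r$ and $r'$ be distinct partial segments, with branches $B$, $B'$ and cliques $Q$, $Q'$. By \eqref{eq:meet} they meet exactly when $B$ and $B'$ face each other. Also $\cN(r)\subseteq\cN(r')$ exactly when $B\subseteq B'$. The rows of the members of $\cN(r)$ give one implication, and the other is clear for $B=B'$. If $B\subsetneq B'$, a member $(b,B'')$ of $\cN(r)$ is whole or has a branch that faces $B$. By Lemma~\ref{lem:branches} we get $B''\supseteq[n]\setminus B\supseteq Q'$, so it belongs to $\cN(r')$.

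Consequently $\pi$ induces a bijection $B\mapsto B^\pi$ between the branches that carry partial segments in $G$ and in $H$. It preserves their sizes, the number of segments on each, inclusion and facing. By Lemma~\ref{lem:branches} it also preserves disjointness.

\emph{Step 4. Hinges and simplicial vertices are recovered.} The two branches of a hinge face each other and their sizes add up to $n+1$. Conversely, let $B$ and $B'$ have these properties, so that $B\cap B'$ is a single vertex $c$. Then $B\cap Q=\{c\}$, and the only edges that leave $B$ join $c$ to the clique $Q\setminus\{c\}$. Hence $[n]\setminus B$ is a component of $G-c$ in which the neighbours of $c$ form a clique. The same holds for $[n]\setminus B'$, so $c$ is a hinge with branches $B$ and $B'$. Step 3 therefore matches the hinges of $G$ with those of $H$.

A proper branch at $Q$ carries at most one segment of a hinge, and one segment for each simplicial vertex of $Q$. The number of these simplicial vertices is thus preserved as well. Let $\mathcal B$ be the family of proper branches for which it is positive. Distinct $B,B'\in\mathcal B$ have the same clique if and only if $B'$ is maximal among the members of $\mathcal B$ that are disjoint from $B$. Indeed, if the clique is the same, a proper branch that strictly contains $B'$ contains this clique by Lemma~\ref{lem:branches}(c), and so meets $B$. If the cliques differ and the branches are disjoint, Lemma~\ref{lem:branches}(d) shows that $B'$ is not maximal. As the graphs are not complete, every maximal clique with a simplicial vertex has a proper branch. These cliques of $G$ are therefore matched with those of $H$, together with their proper branches, and matched cliques have equally many simplicial vertices.

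Define a bijection $\varphi$ of $[n]$ as follows. On vertices with a whole segment it is given by Step 2, and on hinges by the matching above. On the simplicial vertices of a clique it is any bijection onto those of the matched clique. For each branch $B$, both $\pi$ and the rule $(c,B)\mapsto(\varphi(c),B^\pi)$ then map the segments on $B$ bijectively to the segments on $B^\pi$.

\emph{Step 5. Conclusion.} Let $(c,B)$ and $(c',B)$ be two segments of $H$ on one branch. They are disjoint, and each of $c$ and $c'$ is a source for the segment of the other. Three transfers, of sizes $1$, $-1$ and $1$ in alternating directions, exchange $\sigma_{cb}$ and $\sigma_{c'b}$ up to sign for all $b\in B$. By \eqref{eq:meet} this monomial map exchanges the two segments and maps every other segment onto itself. After composing $\Phi$ with such maps, we may assume that $\pi$ takes the segments of each row $c$ to those of row $\varphi(c)$.

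Then $\pi(ab)=\varphi(a)\varphi(b)$ for every position that is not free. A free change that permutes the free entries extends this to all positions. The map $\Phi$ is now the relabelling by $\varphi$ followed by a multiplier, so $\Phi(I)$ is diagonal and invertible. By \eqref{eq:tangent} the tangent spaces at $I$ and $\Phi(I)$ are $\cL(G)$ and $\cL(H)$. Since $\Phi$ maps the first onto the second, $\varphi$ is an isomorphism of graphs. The multiplier therefore preserves $\cV(H)$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:iso} and of the corollaries}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The listed maps lie in $\Gamma(G)$ by Proposition~\ref{prop:mult} and Lemma~\ref{lem:fields}. Apply Proposition~\ref{prop:general} with $\cV=\cV'=\cV(G)$. In its proof the basis of the Lie algebra can be chosen as in Lemma~\ref{lem:fields}, so that the flows consist of multipliers, transfers and free changes. Lemma~\ref{lem:monomial} with $H=G$ factors the remaining monomial map.
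\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:form}]
Without simplicial vertices and hinges there is no free position, and all transfers are congruences. Conjugation by an element of $\cT(G)$ takes a tangent row field from $a$ to $c\neq a$ to another one, which is a multiple of it by Lemma~\ref{lem:fields}. The multipliers thus normalize the group generated by the transfers. The automorphisms of $G$ normalize both groups, and the first claim follows.

If every maximal clique has a single branch, there are no simplicial vertices and no hinges. By Lemma~\ref{lem:rows} and connectedness, every $\Delta\in\cT(G)$ has rank one, so it is a rescaling up to sign. If some clique has two branches, a branch multiplier with factor $2$ raises the rank of $J$, which a congruence cannot do.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dim}]
By Appendix~\ref{app:general} and Lemma~\ref{lem:fields}, the Lie algebra of $\Gamma(G)$ is the direct sum of four spaces. The multipliers contribute $n+\sum_Q\binom{b_Q}{2}$ by Proposition~\ref{prop:mult}(b). The transfers contribute $h$, because those from $a$ into distinct segments of one row move disjoint sets of positions. The fields $\sigma_p\partial_q$ with $q$ free and $p\neq q$ contribute $f\bigl(\binom{n+1}{2}-1\bigr)$. The translations contribute $f$.
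\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iso}]
Isomorphic graphs clearly have isomorphic varieties. For the converse we use a theorem of \citet{bell2017}: two connected graded algebras that are finitely generated in degree one, and isomorphic as algebras, are isomorphic as graded algebras. It applies to the coordinate rings of the cones $\cV(G)$ and $\cV(H)$. The linear span of $\cV(G)$ is stable under rescalings and contains a matrix without zero entries, so it is the whole of $\Sn$. The same holds for $H$. The graphs thus have equally many vertices, and an invertible linear map takes $\cV(G)$ onto $\cV(H)$. If one graph is complete, so is the other by dimension. Otherwise Proposition~\ref{prop:general} with $\F=\CC$ gives a monomial map between the varieties, and Lemma~\ref{lem:monomial} gives an isomorphism of the graphs.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:orbit} and Proposition~\ref{prop:poly}}

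\begin{proof}[Proof of Theorem~\ref{thm:orbit}]
Local transitivity means that the fields of the Lie algebra span the tangent space at some matrix of $\cM(G)$, and hence at a generic one. We use the parameters as coordinates. Put $U(c)=\{a:N[c]\subseteq N[a]\}$. The congruences by matrices with $g_{ca}=0$ for $a\notin U(c)$ form a subgroup $\mathcal D$ of $\Gamma(G)$ \citep[Theorem~1.1]{draisma2013}.

\emph{Step 1. At each $\Sigma\in\cM(G)$, the group $\mathcal D$ and the branch multipliers give all the directions of $\Gamma(G)$.} A field that moves one free entry, or a segment of a simplicial vertex, moves only parameters $\sigma_{cb}$ with $b\in N[c]$ for one simplicial vertex $c$. Since $U(c)=N[c]$ and $\Sigma_{N[c]}$ is invertible, $\mathcal D$ moves these parameters in any direction while fixing the others. For a segment $(c,B)$ of a hinge and a source $a$, we have $\sigma_{ab}=(\sigma_{ac}/\sigma_{cc})\,\sigma_{cb}$ for $b\in B$. The direction of this transfer is therefore that of a multiplier. Multipliers are covered by Proposition~\ref{prop:mult}(b), and the remaining transfers lie in $\mathcal D$.

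\emph{Step 2. Reduction to the incomparable edges.} Partition the vertices into classes of twins. For a class $C$ put $C^+=U(c)\setminus C$, where $c\in C$, and note that $U(a)\subseteq C^+$ for $a\in C^+$. Let $\mathcal S$ be the set of $\Sigma\in\cM(G)$ with $\Sigma_C=I$ and $\Sigma_{C,C^+}=0$ for every class. Each orbit of $\mathcal D$ meets $\mathcal S$, as is seen by replacing each $Y_C$ by its standardized residual on $Y_{C^+}$. The remaining parameters form the blocks $\Sigma_{C,C'}$ for the pairs of classes joined by incomparable edges. They range over an open set and serve as coordinates on $\mathcal S$.

A field of $\mathcal D$ has the form $Z\Sigma+\Sigma Z^\top$, with $Z_{ca}=0$ for $a\notin U(c)$. At $\Sigma\in\mathcal S$ its blocks in positions $(C,C)$ and $(C,C^+)$ are $Z_C+Z_C^\top$ and $Z_{C,C^+}\Sigma_{C^+}$. These take arbitrary values, subject to the symmetry of the first. They all vanish exactly when $Z$ is an infinitesimal rotation within each class. Branch multipliers are tangent to $\mathcal S$. Hence $\Gamma(G)$ is locally transitive exactly when the rotations of the classes and the positive branch multipliers have an open orbit on the space of blocks.

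\emph{Step 3. The norms of the blocks.} The endpoints of an incomparable edge are not simplicial. At a maximal clique that contains the edge, each of them therefore has an outside neighbour and lies in the same branch as its twins. So a branch multiplier scales entire blocks, and each block is scaled by at most one pair of branches. Rotations preserve the Frobenius norms of the blocks. An open orbit thus requires each block to be scaled by a pair of branches that scales no other block, since otherwise a norm or a ratio of norms is invariant.

All the edges between two proper branches at $Q$ are incomparable, because each endpoint has a neighbour outside $Q$ in its own branch. The requirement therefore says that the two classes of each block are the intersections of $Q$ with two distinct branches. This is condition (a).

\emph{Step 4. The directions of the blocks.} Assume (a). The blocks can then be scaled independently, and it remains to decide whether the rotations have an open orbit on the product of their unit spheres. Suppose that (b) fails at a vertex of a class $C$, so that $|C|\geq2$. If some block $\Sigma_{C,C'}$ has at least two columns, the ratio of its two largest singular values is invariant. Otherwise there are two blocks at $C$ with one column each, and the angle between them is invariant. Neither function is constant on an open set, so there is no open orbit. If (b) holds, each block is either a scalar, or a vector that is the only block moved by the rotations of its larger class. These rotations are transitive on its unit sphere, so there is an open orbit.
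\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Since $v_k=0$, the matrix $I+\tau ve_k^\top$ has inverse $I-\tau ve_k^\top$, and positive definiteness is preserved. The map replaces $Y$ by $Y+\tau vY_k$. It leaves $\sigma_{kk}$ and the conditional covariance matrix given $Y_k$ unchanged, and it adds $\tau\sigma_{kk}v_l$ to $\sigma_{kl}$, which is the stated amount. The vector $v$ is $\sigma_{kk}$ times column $l$ of this conditional covariance matrix, so it is unchanged too. Hence $\Psi^{kl}_{\tau'}\circ\Psi^{kl}_\tau=\Psi^{kl}_{\tau+\tau'}$.

With $z=Kv=\sigma_{kk}e_l-\sigma_{kl}e_k$, the inverse of the new matrix is
\[
K-\tau(e_kz^\top+ze_k^\top)+\tau^2(v^\top z)\,e_ke_k^\top .
\]
The only off-diagonal position that changes is $kl$, where $\kappa_{kl}$ becomes $\kappa_{kl}-\tau\sigma_{kk}$. The model is therefore preserved. One such map for each edge makes $K$ diagonal, and a rescaling then gives the identity matrix. Every matrix of $\cM(G)$ thus lies in the orbit of $I$.
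\end{proof}

\end{document}
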